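# EXACT PENALTY PARAMETERS AND THE SHAPE OF THE CONSTRAINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing $f(x)$ subject to $g(x)\in C+u$, where $C\subset\mathbb R^m$ is closed, $u$ is a standard Gaussian vector, the finite values of $f$ lie in $[0,1]$, and $f$ and $g$ are otherwise arbitrary. We study the worst-case probability that the problem is feasible and its Eremin–Zangwill penalty function with parameter $\alpha$ is not globally exact. The best constant in a bound of the form $\Gamma/\alpha$ is shown to be the largest Gaussian perimeter of a union of translates of $-C$. For convex cones with interior, the worst-case probability is computed exactly for every $\alpha$ and every norm. For the Euclidean norm, $\Gamma$ equals $\sqrt{m/2\pi}$ for the orthant, has order $m/r+m$ for the cube of inradius $r$, and has order $m/r+m^{1/4}$ for the ball of radius $r$. The convex sets for which every problem is calm almost everywhere are characterized; nonempty interior is not enough. Finally, in high dimensions there are convex bodies whose tangent cones are all at least as wide as the orthant, yet for which the least exact parameter can exceed $\exp(cm/\log m)$ with high probability.

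**Key words.** exact penalty functions, calmness, value function, random perturbations, reverse isoperimetric inequalities

**AMS subject classifications.** 90C31, 90C26, 49J52, 52A40

## 1. Introduction

The penalty functions of Eremin [11] and Zangwill [24] replace a constraint $g(x)\in C$ by a multiple of the distance from $g(x)$ to $C$. Burke [5] builds the theory of constrained optimization on these functions, for an arbitrary closed set $C$ and an arbitrary norm. His starting point is that a finite exact penalty parameter exists precisely when the problem is calm.

As evidence that calmness is common, he places two results side by side [5, Prop. 2.1]. For an orthant, calmness holds for almost every perturbation $C+u$. For a general closed set, it is asserted only on a dense set of perturbations. Neither result says how large the parameter is.

This raises the question studied here. *What does the shape of $C$, by itself, say about the size of the exact penalty parameter?* We allow all data $f$ and $g$ for which the finite values of $f$ lie in $[0,1]$. Nonconvex, discontinuous, and mixed-integer problems are included, and no constraint qualification is imposed. The perturbation $u$ is Gaussian with covariance $\sigma^2I$.

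The question turns out to be equivalent to a reverse isoperimetric problem. Let $\Gamma(C)$ be the least constant such that the probability of a feasible problem needing a parameter above $\alpha$ is always at most $\Gamma(C)/\alpha$. In §2 we identify $\Gamma(C)$ with the largest Gaussian perimeter of a union of translates of $-C$. Cones are treated in §3 and convex bodies in §4. For the Euclidean norm we obtain the following values, where $\asymp$ denotes equality up to absolute constant factors.

| $C$ | $\Gamma(C)$ |
|---|---|
| second-order cone | $1/(\sigma\sqrt{\pi})$ |
| semidefinite matrices of order $k$ | $\sqrt{k}/(\sigma\sqrt{2\pi})$ |
| orthant | $\sqrt{m}/(\sigma\sqrt{2\pi})$ |
| cube $[-r,r]^m$ | $\asymp m/r+m/\sigma$ |
| ball of radius $r$ | $\asymp m/r+m^{1/4}/\sigma$ |

The last line gives the sharp order of the Gaussian perimeter of parallel sets. The best earlier bound known to us [20] has $m^{3/2}$ in place of $m^{1/4}$.

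In §5 we determine the convex sets for which $\Gamma(C)$ is finite, and show that they are exactly those for which calmness always holds almost everywhere. We also show that the corners of $C$, taken one at a time, give no polynomial bound on the parameter. Earlier work is reviewed in §6.

Our notation follows [5]. The space $\mathbb R^m$ carries a norm $\|\cdot\|$ with closed unit ball $\mathbb B$, dual norm $\|\cdot\|_0$, and distance function $\operatorname{dist}(\cdot|C)$. The Euclidean norm is $\|\cdot\|_2$. The support function of $C$ is $\psi^*(\cdot|C)$, and $T(c|C)$ is the tangent cone at $c$. For a cone, $C^*:=\{y:\langle y,c\rangle\ge0\text{ for all }c\in C\}$. A *convex body* is a compact convex set with nonempty interior.

We write $\mu$ for the Gaussian measure with mean zero and covariance $\sigma^2I$, and $\varphi$ for its density. A nonzero mean can be absorbed into $g$. Borel measures are extended to all sets as outer measures, and these extensions are continuous along increasing sequences of sets.

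## 2. The fundamentals: penalty parameters and perimeters

Let $X$ be a set, $f:X\to\mathbb R\cup\{+\infty\}$, and $g:X\to\mathbb R^m$. Let $C\subset\mathbb R^m$ be nonempty and closed, and consider

$$(\mathcal P_u)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C+u .$$

Denote the infimum in $\mathcal P_u$ by $V(u)$, and set

$$P_{u,\alpha}(x):=f(x)+\alpha\operatorname{dist}(g(x)|C+u),$$

$$V_\alpha(u):=\inf_xP_{u,\alpha}(x)=\inf_v\{V(v)+\alpha\|u-v\|\}.\tag{2.1}$$

As in [5, Def. 2.1], the family is *calm* at a point $u$ where $V$ is finite if

$$\liminf_{v\to u}\frac{V(v)-V(u)}{\|v-u\|}>-\infty .$$

**DEFINITION 2.1.** The problem is *normalized* if $\operatorname{dom}(f)\neq\emptyset$ and $0\le f\le1$ on $\operatorname{dom}(f)$. Its *least exact penalty parameter* is

$$\overline\alpha(u):=\sup_{v\ne u}\frac{\max\{V(u)-V(v),0\}}{\|u-v\|}$$

when $V(u)<+\infty$, and $\overline\alpha(u):=0$ otherwise. For $\alpha>0$, set

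$$\Pi(\alpha|C):=\sup\mu\{u:\overline\alpha(u)>\alpha\},$$

where the supremum is over all normalized problems with constraint set $C$.

*Remarks.* (1) Suppose $V(u)$ is finite. By (2.1), $V_\alpha(u)=V(u)$ if and only if $\alpha\ge\overline\alpha(u)$. For $\alpha>\overline\alpha(u)$, the global minimizers of $P_{u,\alpha}$ are exactly the solutions of $\mathcal P_u$. Since $V\ge0$, calmness at $u$ is equivalent to $\overline\alpha(u)<+\infty$.

(2) If the finite values of $f$ lie in an interval of length $\Delta$, all parameters are multiplied by $\Delta$.

**DEFINITION 2.2.** Let $\mathcal E(C):=\{A-C:A\subset\mathbb R^m\}$, and set

$$\Gamma(C):=\sup\{t^{-1}\mu((E+t\mathbb B)\setminus E):E\in\mathcal E(C),\ t>0\}.$$

The class $\mathcal E(C)$ is closed under addition of $t\mathbb B$, and $\mu(E+t\mathbb B)$ is continuous in $t>0$. Hence $\Gamma(C)$ is also the supremum over $\mathcal E(C)$ of the *Gaussian perimeter* $\limsup_{t\downarrow0}t^{-1}\mu((E+t\mathbb B)\setminus E)$.

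The link between the two definitions is that $V_\alpha$ descends at the full rate $\alpha$ at almost every point where the penalty is inexact.

**LEMMA 2.1.** *Let $\nu$ be a Borel measure on $\mathbb R^m$, let the problem be normalized, and let $\alpha>0$. Suppose that $\gamma<+\infty$ and*

$$\nu((E+t\mathbb B)\setminus E)\le\gamma t\quad\text{for all }t>0\tag{2.2}$$

*whenever $E$ has the form $\{V<s\}$ or $\{V_\alpha<s\}$. Then $\nu\{\overline\alpha>\alpha\}\le\gamma/\alpha$.*

*Proof.* By (2.2), the union $N$ of the sets $\operatorname{cl}\{V<q\}\setminus\{V<q\}$ over rational $q$ is $\nu$-null. Let

$$Z:=\{\overline\alpha>\alpha\}=\{V_\alpha<V\le1\}.$$

Let $Z_k$ consist of those $u\in Z$ for which there is a $q>V_\alpha(u)$ with $V\ge q$ on $u+k^{-1}\mathbb B$. The sets $Z_k$ increase and cover $Z\setminus N$, so it suffices to bound $\nu(Z_k)$.

Put $t:=1/k$ and take $u\in Z_k$. Every sufficiently good approximate minimizer $v$ in (2.1) has $V(v)<q$, and hence $\|v-u\|>t$. Moving a distance $t$ from $u$ toward such points gives

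$$0\le\inf_{u+t\mathbb B}V_\alpha\le V_\alpha(u)-\alpha t .$$

With $E_s:=\{V_\alpha<s\}$, it follows that $u\in(E_s+t\mathbb B)\setminus E_s$ for every $s$ in the interval $(V_\alpha(u)-\alpha t,V_\alpha(u)]$. This interval lies in $(0,1)$ and contains a multiple of $\alpha t$. There are at most $1/(\alpha t)$ such multiples in $(0,1)$, so $\nu(Z_k)\le\gamma t/(\alpha t)$. □

**THEOREM 2.2.** *For every nonempty closed set $C$ and every norm,*

$$\sup_{\alpha>0}\alpha\,\Pi(\alpha|C)=\Gamma(C).$$

*Proof.* We have $\{V<s\}=g(\{f<s\})-C$ and

$$\{V_\alpha<s\}=\{a:f(x)+\alpha\|a-g(x)\|<s\text{ for some }x\}-C .$$

Thus Lemma 2.1 gives $\alpha\Pi(\alpha|C)\le\Gamma(C)$.

Conversely, let $E=A-C$. Take $X:=\mathbb R^m$ and $g(x):=x$, and let $f$ be $0$ on $A$ and $1$ elsewhere. Then $V$ is $0$ on $E$ and $1$ elsewhere, so $\overline\alpha\ge1/t$ on $(E+t\mathbb B)\setminus E$. Therefore

$$\Pi(\alpha|C)\ge\mu((E+t\mathbb B)\setminus E)\quad\text{whenever }\alpha<1/t.\tag{2.3}$$

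Multiply by $\alpha$ and let $\alpha\uparrow1/t$. □

The worst case is not produced by irregular data.

**PROPOSITION 2.3.** *If $\operatorname{int}(C)\ne\emptyset$, then $\Pi(\alpha|C)$ is unchanged when the supremum is restricted to problems with $X=[0,1]$ and with $f$ and $g$ infinitely differentiable.*

*Proof.* Given a normalized problem, let $\{(s_i,a_i)\}$ be a dense sequence in

$$\{(f(x),g(x)):x\in\operatorname{dom}(f)\}\cup(\{1\}\times\mathbb R^m).$$

For each $k$, take disjoint closed intervals $I_1,\dots,I_k\subset(0,1)$ of positive length. Choose a smooth $g_k$ equal to $a_i$ on $I_i$. Choose a smooth $f_k:[0,1]\to[0,1]$ that equals $1$ off these intervals and has minimum $s_i$ on $I_i$.

The corresponding value functions satisfy $V^k\ge\min\{V,1\}$ and $\limsup_kV^k_\alpha\le V_\alpha$. Moreover, $V^k(u)$ is finite for large $k$, because $\{a_i\}$ is dense in $\mathbb R^m$. Hence $V_\alpha(u)<V(u)\le1$ implies $V^k_\alpha(u)<V^k(u)\le1$ for all large $k$. Continuity of $\mu$ along increasing sequences completes the proof. □

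*Remark.* For the convex programs of [5, §5], both $V$ and $V_\alpha$ are convex. Ball [2] showed that convex sets have Gaussian perimeter at most $4m^{1/4}/\sigma$ in the Euclidean norm. Integrating over parallel sets gives (2.2). Thus normalized convex programs satisfy $\mu\{\overline\alpha>\alpha\}\le4m^{1/4}/(\sigma\alpha)$, even when equality constraints are present.

## 3. Conic constraints

Let $C\neq\mathbb R^m$ be a closed convex cone with nonempty interior, and define

$$\ell(C):=\min\{\|d\|_2:d+\mathbb B\subset C\}.$$

For the Euclidean norm, $1/\ell(C)$ is the width of the cone in the sense of Freund and Vera [13]. This one number determines the whole function $\Pi(\cdot|C)$.

**THEOREM 3.1.** *Let $C$ be as above, and let $\xi$ be a standard normal variable. For every norm and every $\alpha>0$,*

$$\Pi(\alpha|C)=\operatorname{Prob}\Big\{|\xi|\le\frac{\ell(C)}{2\sigma\alpha}\Big\}.\tag{3.1}$$

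*Consequently, $\Gamma(C)=\ell(C)/(\sigma\sqrt{2\pi})$.*

*Proof.* Write $\ell:=\ell(C)$, and let $d$ attain the minimum. For $E\in\mathcal E(C)$ and $t>0$, we have $\operatorname{cl}(E)-td\subset\operatorname{int}(E)$. The boundary of $E$ therefore meets each line parallel to $d$ at most once, and so is null. Hence $V$ and $\{\overline\alpha>\alpha\}$ are Lebesgue measurable.

The function $V$ is nondecreasing in the order induced by $C$. If $\|v-u\|=t$, then $v-(u-td)\in C$, so $V(u-td)\le V(v)$. Thus $\overline\alpha(u)>\alpha$ implies

$$V(u-td)<V(u)-\alpha t\quad\text{for some }t>0.\tag{3.2}$$

Fix $u_0\perp d$. The nondecreasing function $\phi(s):=\min\{V(u_0+sd),1\}$ is the value function of the scalar problem of minimizing $\phi(x)$ subject to $x\ge s$. Lemma 2.1 applies to that problem with Lebesgue measure and $\gamma=1$. By (3.2), the set $\{\overline\alpha>\alpha\}$ therefore meets the line $u_0+\mathbb Rd$ in a set of Euclidean length at most $\ell/\alpha$. Among sets of that length, the centered interval has the largest Gaussian measure. Fubini's theorem now gives the upper bound in (3.1).

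For the lower bound, let $Y:=\{y\in C^*:\|y\|_0=1\}$. A vector $z$ satisfies $z+\mathbb B\subset C$ if and only if $\langle y,z\rangle\ge1$ for all $y\in Y$. Let $\overline y$ be the point of least Euclidean norm in the convex hull of $Y$. Then $\langle\overline y,d\rangle\ge1$, and $z=\overline y/\|\overline y\|_2^2$ satisfies the inequalities just stated. Hence $\|\overline y\|_2=1/\ell$.

Write $\overline y$ as a convex combination of $y_1,\dots,y_k\in Y$. For a finite set $A$, define

$$\phi_A(u):=\min_{a\in A}\Big\{\langle\overline y,a\rangle+\max_i\langle y_i,u-a\rangle\Big\}.$$

This function is nondecreasing in the order of $C$. It is piecewise affine with gradients among the $y_i$, and

$$0\le\phi_A(u)-\langle\overline y,u\rangle\le2\operatorname{dist}(u|A).$$

Given $\beta>\alpha$, take $g(x):=x$ and let $f$ be the truncation of $\frac12+\beta\phi_A$ to $[0,1]$. Then $V=f$. At almost every $u$ with $|\phi_A(u)|<1/(2\beta)$, we have $\|\nabla V(u)\|_0=\beta$, so $\overline\alpha(u)\ge\beta$. Letting $A$ increase to a dense set yields

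$$\Pi(\alpha|C)\ge\mu\{u:|\langle\overline y,u\rangle|<1/(2\beta)\}=\operatorname{Prob}\{|\xi|<\ell/(2\sigma\beta)\}.$$

Let $\beta\downarrow\alpha$ to obtain (3.1). The value of $\Gamma(C)$ follows from Theorem 2.2. □

*Remarks.* (1) Equivalently, $\ell/(2\sigma|\xi|)$ has the smallest law that stochastically dominates $\overline\alpha$ for all normalized problems.

(2) For the orthant, $\ell=\sqrt m$ for every $\ell_p$ norm. The $\ell_1$ and $\ell_\infty$ penalties therefore have identical worst-case laws. For the semidefinite cone of order $k$, with the trace inner product and any Schatten norm, $\ell=\sqrt k$. For the second-order cone with the Euclidean norm, $\ell=\sqrt2$.

## 4. Bounded constraint sets

When $C$ is bounded, $V$ need not be monotone in any direction. We use contractions toward the centers of the translates instead.

Let $C$ be a convex body with $0\in\operatorname{int}(C)$, let $\kappa$ be the gauge of $-C$, and let $A$ be a finite ordered set. Assign each $u$ to the first $a\in A$ that minimizes $\kappa(u-a)$. This partitions $\mathbb R^m$ into *cells*.

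The cell of $a$ is star-shaped about $a$. Indeed, moving $u$ to $a+\theta(u-a)$, with $0\le\theta\le1$, lowers $\kappa(u-a)$ by $(1-\theta)\kappa(u-a)$. By subadditivity, it lowers no other $\kappa(u-a')$ by more.

**LEMMA 4.1.** *Let $C\supset r\mathbb B$ be a convex body, where $r>0$. Suppose that*

$$\mu(A-(1+\delta)C)-\mu(A-C)\le\beta\delta+o(\delta)\quad\text{as }\delta\downarrow0,$$

*uniformly over finite sets $A$. Then $\Gamma(C)\le\beta/r$.*

*Proof.* The hypothesis extends to countable sets by taking increasing unions. For arbitrary $A$, let $A'$ be a countable dense subset of $A$. If $\delta r>t$, then

$$A'-C\subset A-C\subset A-C+t\mathbb B\subset A'-(1+\delta)C .$$

Hence

$$\omega(t):=\sup_{E\in\mathcal E(C)}\mu((E+t\mathbb B)\setminus E)\le\beta t/r+o(t).$$

Since $\mathcal E(C)$ is closed under addition of balls, $\omega(t)\le k\,\omega(t/k)$ for every positive integer $k$. Let $k\to\infty$. □

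Define the Gaussian width and the surface-to-volume ratio of $C$ by

$$W(C):=\frac1\sigma\int\psi^*(u|C)\,d\mu(u),\qquad S(C):=\lim_{t\downarrow0}\frac{\operatorname{vol}(C+t\mathbb B)-\operatorname{vol}(C)}{t\operatorname{vol}(C)} .$$

Neither depends on $\sigma$. Like $\Gamma(C)$, both are invariant under translation of $C$.

**THEOREM 4.2.** *If the convex body $C$ contains a translate of $r\mathbb B$, then*

$$\frac{S(C)}e\le\Gamma(C)\le\frac1r\Big(m+\frac{W(C)}\sigma\Big).$$

*Proof.* Assume $r\mathbb B\subset C$. Let $A$ be finite and put $\lambda:=1+\delta$. On the cell of $a$, define $F(u):=a+(u-a)/\lambda$. Since the cells are star-shaped, $F$ maps $A-\lambda C$ injectively into $A-C$, with Jacobian $\lambda^{-m}$. On $A-\lambda C$ we also have $F(u)-u\in\delta C$, so

$$\varphi(F(u))\ge\varphi(u)\big(1-\delta\sigma^{-2}\psi^*(u|C)-O(\delta^2)\big),$$

uniformly in $u$ and $A$. Since $\psi^*(\cdot|C)\ge0$, integration gives

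$$\lambda^m\mu(A-C)\ge\mu(A-\lambda C)-\delta W(C)/\sigma-O(\delta^2).$$

Lemma 4.1 applies with $\beta=m+W(C)/\sigma$.

For the lower bound, let $A$ be a Poisson process of intensity $1/\operatorname{vol}(C)$, and set $E:=A-C$. Each point lies in $(E+t\mathbb B)\setminus E$ with probability

$$e^{-1}-\exp\big(-\operatorname{vol}(C+t\mathbb B)/\operatorname{vol}(C)\big).$$

By Fubini's theorem, this number is at most $t\,\Gamma(C)$. Divide by $t$ and let $t\downarrow0$. □

**COROLLARY 4.2.1.** *For $C=[-r,r]^m$ and any $\ell_p$ norm,*

$$\max\Big\{\frac m{er},\ \sqrt{\frac2\pi}\,\frac m\sigma\Big\}\le\Gamma(C)\le\frac mr+\sqrt{\frac2\pi}\,\frac m\sigma .$$

*Proof.* Here $S(C)=m/r$ and $W(C)=rm\sqrt{2/\pi}$, so only the second lower bound remains. The set $E:=\{u:|u_i|\ge t\text{ for all }i\}$ belongs to $\mathcal E(C)$. Every point with exactly one coordinate in $(-t,t)$ lies in $(E+t\mathbb B)\setminus E$. These points have measure $mt\sqrt{2/\pi}/\sigma+o(t)$. □

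*Remark.* In the worst case, $m$ two-sided constraints thus require a parameter of order at least $m/\sigma$, however wide the intervals are. For one-sided constraints the order is $\sqrt m/\sigma$.

For the Euclidean ball, Theorem 4.2 gives $m/r+\sqrt m/\sigma$. The second term can be improved.

**THEOREM 4.3.** *Let the norm be Euclidean. There is an absolute constant $c_0>0$ such that, for all $m$, $r$, and $\sigma$,*

$$\max\Big\{\frac m{er},\ \frac{c_0m^{1/4}}\sigma\Big\}\le\Gamma(r\mathbb B)\le\frac mr+\frac{1+(m/2)^{1/4}}\sigma .$$

*The lower bound holds for every convex body with the same volume as $r\mathbb B$.*

*Proof.* By scaling, take $\sigma=1$. Let $A$ be finite and nonempty, let $\rho\ge r$, and set $E:=A+\rho\mathbb B$. Let $\nu$ be surface measure on the boundary of $E$, weighted by $\varphi$. Denote its total mass by $p=p(\rho)$ and the outer unit normal by $n(u)$. Polar coordinates in the cells give $\mu(E)=\int_0^\rho p(s)\,ds$. By Lemma 4.1, it suffices to bound $p$.

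The function $m-\|u\|^2$ has mean $0$ and variance $2m$ under $\mu$. The divergence theorem therefore yields

$$\int\langle u,n(u)\rangle\,d\nu=\int_E(m-\|u\|^2)\,d\mu\ge-b,\qquad b:=\sqrt{m/2}.\tag{4.1}$$

The radius joining a boundary point to its center lies in the cell of that center. Using polar coordinates again, followed by Jensen's inequality and (4.1), we obtain

$$1\ge\mu(E)\ge\int_0^\rho\Big(1-\frac s\rho\Big)^{m-1}e^{-s^2/2}\int e^{s\langle u,n(u)\rangle}\,d\nu\,ds\ge p\int_0^\rho q(s)\,ds,\tag{4.2}$$

where $q(s):=(1-s/\rho)^{m-1}\exp(-sb/p-s^2/2)$.

Since $-q'\ge sq$, integration by parts gives $\int s^2q\le\int q$. The Cauchy–Schwarz inequality then gives $\int sq\le\int q$. Consequently,

$$1=-\int_0^\rho\big[(1-s/\rho)q\big]'\le\int_0^\rho\Big(\frac m\rho+\frac bp+s\Big)q\le\Big(\frac m\rho+\frac bp+1\Big)\int_0^\rho q .$$

Together with (4.2), this shows that $p\le m/r+1+b/p$. Hence $p\le m/r+1+\sqrt b$, which proves the upper bound.

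Now let $C$ be a convex body with the volume of $r\mathbb B$. The isoperimetric inequality gives $S(C)\ge m/r$, so $\Gamma(C)\ge m/(er)$.

By Nazarov's theorem [21], there is a convex polyhedron $Q$ with nonempty interior such that the integral of $\varphi$ over its boundary is at least $c_0m^{1/4}$. The complement of $\operatorname{int}(Q)$ is a union of closed half-spaces. Each of these is a union of translates of the compact set $-C$. The complement thus belongs to $\mathcal E(C)$, and its Gaussian perimeter is that boundary integral. □

*Remark.* Among convex bodies of given volume, the ball therefore minimizes $\Gamma$ up to an absolute factor, in every dimension and for every $\sigma$.

## 5. General convex constraints

We now determine which convex sets can take the place of the orthant in [5, Prop. 2.1(1)] when the data are arbitrary.

**DEFINITION 5.1.** A nonempty closed convex set $C$ is *uniformly solid*, with constants $r,R>0$, if for every $c\in C$ there is a $z$ with $\|z-c\|\le R$ and $z+r\mathbb B\subset C$.

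Convex bodies have this property, as do cones and polyhedra with nonempty interior. On the other hand, consider

$$\{(x,y,z)\in\mathbb R^3:x^2\le y(1-|z|),\ y\ge0,\ |z|\le1\}.$$

This intersection of two rotated second-order cones has nonempty interior. Its points within a fixed distance of $(k,k^2,0)$ satisfy $|z|=O(1/k)$, so it is not uniformly solid.

**THEOREM 5.1.** *For a nonempty closed convex set $C\subset\mathbb R^m$, the following statements are equivalent.*

(1) *$C$ is uniformly solid.*

(2) *$\Gamma(C)<+\infty$.*

(3) *For all $X$, $f$, and $g$, normalized or not, the family $\mathcal P_u$ is calm at almost every $u$ for which $V(u)$ is finite.*

*Suppose these statements fail, and let an open ball $Q$ and $\varepsilon>0$ be given. Then there is a normalized problem with $g(x)=x$, $f$ lower semicontinuous, and $V$ continuous on $Q$, having the following property. For all $u\in Q$ outside a set of Lebesgue measure at most $\varepsilon$, the problem $\mathcal P_u$ has a solution and $\overline\alpha(u)=+\infty$.*

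*Proof.* (1) ⟹ (2): Let $d_1,\dots,d_N$ be an $r/2$-net of $R\mathbb B$. Let $K_j$ be the convex hull of $0$ and $d_j+(r/2)\mathbb B$. For each $c\in C$ there is a $j$ with $c+K_j\subset C$. Hence each $E\in\mathcal E(C)$ is a union $E_1\cup\dots\cup E_N$ with $E_j\in\mathcal E(K_j)$. It follows that $\Gamma(C)\le\sum_j\Gamma(K_j)$, which is finite by Theorem 4.2.

(2) ⟹ (3): Truncate $f$ to $[-k,k]$ on its domain. This truncates $V$ in the same way on $\{V<+\infty\}$. By Theorem 2.2, the truncated family is calm almost everywhere on that set. Where $|V(u)|<k$, its calmness implies that of the original family. Take the union over $k$.

It remains to prove the last assertion when (1) fails, since that assertion contradicts (3). Choose $c_k\in C$ such that $C-c_k$ contains no ball of radius $1/k$ centered in $k\mathbb B$. Pass to a subsequence along which $C-c_k$ converges to a closed convex set $L\ni0$ [22, Thm. 4.18].

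A compact subset of $\operatorname{int}(L)$ lies in $C-c_k$ for all large $k$ [22, Prop. 4.15]. Hence $\operatorname{int}(L)=\emptyset$, and $L\subset y^\perp$ for some $y$ with $\|y\|_2=1$. By compactness, for every $M$,

$$\sup\{|\langle y,c-c_k\rangle|:c\in C,\ \|c-c_k\|\le M\}\to0.\tag{5.1}$$

Let $\chi:\mathbb R\to[0,1]$ be continuous. Set $G(u):=\chi(\langle y,u\rangle)$ on $Q$ and $G:=0$ elsewhere, and define

$$f(x):=\sup_{c\in C}G(x-c).$$

Both $G$ and $f$ are lower semicontinuous. We have $f(u+c)\ge G(u)$ for all $c\in C$, while (5.1) gives $f(u+c_k)\to G(u)$ for $u\in Q$. Thus $V=G$ on $Q$.

Now take, for small $\delta>0$,

$$\chi(s):=1-\sup_{j\ge1}\frac1j\max\{0,\ 1-\delta^{-1}4^j\operatorname{dist}(s|2^{-j}\mathbb Z)\}.$$

This is a uniform limit of continuous functions. The set $\{\chi<1\}$ has measure at most $2\delta$ in each unit interval. If $\chi(s)=1$, then for every $j$ there is a point within $2^{-j}$ of $s$ at which $\chi\le1-1/j$.

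Hence $\overline\alpha(u)=+\infty$ at every $u\in Q$ with $V(u)=1$, and at such $u$ every feasible point is optimal. The rest of $Q$ has measure at most $\varepsilon$ when $\delta$ is small. □

*Remark.* If $g(\operatorname{dom}(f))$ is bounded, then $\operatorname{int}(C)\ne\emptyset$ suffices for the conclusion of (3). For $u$ in a bounded set, one may replace $C$ by its intersection with a large ball.

In the Euclidean norm, a uniformly solid set satisfies $\ell(T(c|C))\le R/r$ at each boundary point $c$. In view of §§3 and 4, one might expect $\Gamma(C)$ to be bounded by a polynomial in $m$, $R/r$, $1/r$, and $1/\sigma$. No such bound holds, even for the median of $\overline\alpha$.

**THEOREM 5.2.** *Let the norm be Euclidean. There is an absolute constant $c>0$ with the following property. For all sufficiently large $m$ and all $r,\sigma>0$, some convex body $C\subset\mathbb R^m$ is uniformly solid with constants $r$ and $R=r\sqrt m$, and satisfies*

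$$\Pi\big(r^{-1}e^{cm/\log m}\,\big|\,C\big)>1-\frac1m .$$

*Remarks.* (1) The construction is given in Appendix A.

(2) The constants $r$ and $R$ are those of the cube $[-r,r]^m$. By Theorem 3.1, no tangent cone of $C$ has a worse law than the orthant. The large parameter arises because different feasible points use different corners of $C$.

(3) By Proposition 2.3, the phenomenon already occurs for smooth problems in one variable.

## 6. Historical review

We describe the closest earlier results and the sources of the techniques used above.

Zangwill [24] and Mangasarian [19] bound the penalty parameter of a convex program by means of a strictly feasible point. For mixed-integer convex quadratic programs, Gu, Ahmed, and Dey [15] obtain a parameter of polynomial encoding length. Burke [4], [5] proves the equivalence of calmness and exact penalization. Its global form, and descriptions of the least parameter through the value function, are developed by Dolgopolik [8] and by García-Castaño and Melguizo-Padial [14]. The formula for $\overline\alpha$ in Definition 2.1 belongs to that theory.

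Calmness for almost every perturbation of inequality constraints is due to Clarke [7, Prop. 6.4.5]. For cones with interior, it also follows from the differentiability theorem of Chabrillac and Crouzeix [6]. Spingarn and Rockafellar [23] and Drusvyatskiy, Ioffe, and Lewis [9] obtain generic optimality conditions for smooth and for semialgebraic data, respectively. These results are qualitative.

Quantitative estimates under random perturbation are the subject of smoothed analysis. Beier and Vöcking [3] treat discrete problems. Dunagan, Spielman, and Teng [10] apply Gaussian boundary estimates to condition numbers of linear programs. We know of no earlier identification of the worst-case penalty parameter with a perimeter, or of its exact law for cones.

The scalar case of Lemma 2.1 used in §3 is F. Riesz's rising sun inequality. The functions $\phi_A$ adapt the familiar pyramid construction for scalar differential inclusions. The contraction of star-shaped cells goes back to Kneser's work on parallel volumes [17]; see Fradelizi and Marsiglietti [12] for general convex bodies. The Poisson computation in Theorem 4.2 is the classical one for the Boolean model.

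Ball [2] and Nazarov [21] show that the largest standard Gaussian perimeter of a convex set has order $m^{1/4}$. Jog [16] studies the corresponding problem for unions of balls of radius $r$ and obtains a bound exponential in $m$. Nayar [20] improves this to $18m\max\{\sqrt m,1/r\}$ and observes a lower bound of order $m^{1/4}$. Theorem 4.3 gives the correct order for all $r$.

The pairing of a radial estimate with a normal one in that proof is Nazarov's idea. For nonconvex sets the radial estimate controls only the signed average in (4.1), and Jensen's inequality shows that this is enough.

Finally, the unbounded uniformly solid sets are the convex bodies of uniform geometry of Leonardi, Ritoré, and Vernadakis [18], who study them in connection with the relative isoperimetric problem. They also show that nonempty interior does not imply this property. The decomposition in the first step of Theorem 5.1 is Gagliardo's device for domains with the cone property; see [1, Chap. IV].

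## A. Appendix

We prove Theorem 5.2. The first step is to construct a finite family of truncated cones, suitable translates of which come very close to every point while covering little measure. The second is to make all of them corners of one convex body.

Set $\theta:=1/24$ and

$$b:=576+\lceil2\log_2m\rceil,\qquad K:=\lfloor(m-2)/b\rfloor-1,\qquad h_k:=24r(1-\theta)^k .$$

Take $m$ large enough that $K\ge1$. Choose mutually orthogonal subspaces $Y_0,\dots,Y_K$ of dimension $b$, and a two-dimensional subspace $P$ orthogonal to all of them. Write $u_k$ for the component of $u$ in $Y_k$.

For each $k$, let $\Lambda_k$ be a maximal $h_k$-separated subset of $Y_k$, so that every point of $Y_k$ is within $h_k$ of $\Lambda_k$. Put

$$H_k:=\{u:\operatorname{dist}(u_k|\Lambda_k)\le h_k/8\},\qquad H:=H_0\cup\dots\cup H_K .$$

The set $H$ is closed, and $H+P=H$.

**LEMMA A1.** *The sets $\Lambda_k$ can be chosen so that $\mu(H)<1/m$.*

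*Proof.* Translate $\Lambda_k$ by a vector uniformly distributed in the ball of radius $h_k/4$ in $Y_k$. For fixed $u$, at most one point of the original set lies within $3h_k/8$ of $u_k$. Hence $u\in H_k$ with probability at most $2^{-b}$. By Fubini's theorem, some translation gives $\mu(H_k)\le2^{-b}$. Finally, $(K+1)2^{-b}<1/m$. □

For $k<K$, fix a finite $\theta$-net in the unit ball of $Y_k$. Let $\mathcal V$ be the finite set of sums $v=v_0+\dots+v_{K-1}$ with each $v_k$ in the corresponding net. For $v\in\mathcal V$, define the convex body

$$J_v:=\bigcup_{0\le s\le h_0}s(v+\theta\mathbb B).$$

It is the convex hull of $0$ and the ball $h_0v+r\mathbb B$. Each of its points is within $24r\sqrt K\le r\sqrt m$ of $h_0v$.

Let $A:=\{a\in\mathbb R^m:a_K\in\Lambda_K\}$. Every point of $\mathbb R^m$ is within $h_K$ of $A$.

**LEMMA A2.** *For each $a\in A$ there is a $v(a)\in\mathcal V$ with $a+J_{v(a)}\subset H$.*

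*Proof.* For each $k<K$, choose $v_k$ in the net so that $\operatorname{dist}(a_k+h_kv_k|\Lambda_k)\le\theta h_k$. Let $u\in a+s(v+\theta\mathbb B)$. If $h_{k+1}\le s\le h_k$ for some $k<K$, then

$$\operatorname{dist}(u_k|\Lambda_k)\le\theta h_k+(h_k-s)+\theta s\le3\theta h_k=h_k/8,$$

so $u\in H_k$. If $s\le h_K$, then $\|u_K-a_K\|\le\theta h_K$, so $u\in H_K$. □

*Proof of Theorem 5.2.* Choose distinct unit vectors $p_v\in P$ for $v\in\mathcal V$. For $L>0$, let

$$D_L:=\operatorname{conv}\bigcup_{v\in\mathcal V}(Lp_v+J_v).$$

The condition in Definition 5.1 is preserved under convex combinations. Hence $D_L$ is uniformly solid with constants $r$ and $r\sqrt m$.

By Lemma A1, there is an $M$ with $\mu(M\mathbb B\setminus H)>1-1/m$. Put $A_M:=A\cap(M+h_K)\mathbb B$ and

$$E_L:=\bigcup_{a\in A_M}\big(a-Lp_{v(a)}+D_L\big)\in\mathcal E(-D_L).$$

Since $A_M\subset E_L$, we have $M\mathbb B\subset E_L+h_K\mathbb B$.

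Let $u\in E_L\cap M\mathbb B$. For some $a\in A_M$, with $v:=v(a)$, we can write

$$u=a-Lp_v+\sum_{w\in\mathcal V}\lambda_w(Lp_w+x_w),$$

where $x_w\in J_w$ and the $\lambda_w$ are convex coefficients. Taking the inner product with $p_v$ gives

$$L\sum_w\lambda_w(1-\langle p_w,p_v\rangle)=\Big\langle a-u+\sum_w\lambda_wx_w,\ p_v\Big\rangle .$$

The right side is bounded independently of $u$ and $L$. The $p_w$ are finitely many distinct unit vectors, so $1-\lambda_v=O(1/L)$. Thus $u$ is within $O(1/L)$ of $a+x_v+P$, which lies in $H$ by Lemma A2. This estimate is uniform in $u$.

Since $H$ is closed, it follows that for large $L$,

$$\mu\big((E_L+h_K\mathbb B)\setminus E_L\big)\ge\mu(M\mathbb B\setminus E_L)>1-1/m .$$

Take $C:=-D_L$. By (2.3), $\Pi(\alpha|C)>1-1/m$ whenever

$$\alpha<\frac1{h_K}=\frac1{24r}\Big(\frac{24}{23}\Big)^K .$$

Since $K$ has order $m/\log m$, the theorem follows. □
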